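\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,epigraph}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\EEE}{\mathcal{E}}
\newcommand{\RRR}{\mathcal{R}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\cost}{cost}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The critical rate of forgetting in conformal testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\epigraph{To think is to forget differences, generalize, make abstractions.}
{Jorge Luis Borges, ``Funes the Memorious'', 1942}

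\begin{abstract}
  Conformal testing keeps its p-values and discards the data.
  This paper asks when the data can eventually be recovered from the p-values,
  and answers the question for exchangeable random graphs.
  Let the vertices arrive in batches ending at times $n_1<n_2<\cdots$.
  For every graphon we find the critical value of $\limsup_k(\log n_{k+1})/n_k$:
  it is the largest edge entropy per vertex of a part of the graphon.
  Above this value some conformity measure forgets nothing.
  Below it every conformity measure permanently loses a positive fraction of the edges.
  For fair coin tosses as edges, the boundary is $n_{k+1}\approx(\sqrt2)^{n_k}$.
  The same value decides whether conformal test martingales can attain all likelihood ratios,
  and it gives the sharp rate in Vershik's lacunary isomorphism theorem for these models.
\end{abstract}

\section{Introduction}

\citet{Vovk:2023} shows that pivotal and conformal testing owe some of their power to forgetting:
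their test martingales use filtrations that are poorer than the natural one.
Among his open problems is to formalize and quantify,
for different models,
the degrees of forgetting involved in the two methods.

At any finite time, conformal p-values are independent of the current summary of the data.
Later p-values, however, carry information about earlier summaries,
and so the loss may be temporary.
We will call a method \emph{lossless} under a probability measure $P$
if its whole infinite output determines the data $P$-almost surely.
This is exactly what is needed for its test martingales to converge
to the likelihood ratio $\mathrm{d}Q/\mathrm{d}P$ for every alternative $Q\ll P$.

A natural way of moving from conformal testing towards general pivots
is to process the observations in batches, with one p-value for each batch.
We can then measure the tendency of a model to forget
by how fast the batches must grow for conformal testing to become lossless.
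Our main result computes this critical rate, including the constant,
for every ergodic exchangeable random graph.
It separates the two methods.
A single randomized pivotal model is lossless under all these distributions,
whereas conformal testing of a graph with noisy edges forgets permanently
unless its batches grow like a tower of exponentials with a large enough base.

Section~\ref{sec:history} reviews earlier work, and Sect.~\ref{sec:model} defines the model.
The main theorem and its consequences are stated in Sect.~\ref{sec:main}.
After two lemmas in Sect.~\ref{sec:tools},
the two halves of the theorem are proved in Sects.~\ref{sec:above} and~\ref{sec:below}.
Section~\ref{sec:conclusion} lists what remains open.

\section{From conformal p-values to decreasing filtrations}
\label{sec:history}

Recent work on forgetting mostly compares amounts of evidence.
\citet{Choe/Ramdas:2026} transfer evidence from a poorer filtration to the natural one
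at a logarithmic cost.
\citet{Ram/Ramdas:2026} use batches and a reduced filtration
to attain optimal growth rates in IID problems.
\citet{Szabadvary:2026} exhibits changes in distribution that a given conformity measure cannot see.
Our question is what is lost by \emph{every} conformity measure,
even when the true distribution is known and we may wait forever.

This leads to the theory of decreasing filtrations, surveyed by \citet{Vershik:2017}.
Read backwards in time, the summaries form a Markov chain,
and the conformal p-values are the independent random numbers that drive it.
Vershik discovered that a chain with a trivial tail
need not be a function of any such sequence of random numbers;
this happens when its filtration is \emph{non-standard}.
There is no such obstacle for monotonic real-valued chains,
such as the counts of 1s in the Bernoulli model:
\citet[Theorem~3.6]{Janvresse/etal:2015} show that, when the tail is trivial,
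they are determined by their quantile innovations.

By the lacunary isomorphism theorem \citep{Vershik:1968,Vershik:2017},
a filtration with a trivial tail becomes standard along a sufficiently sparse sequence of times.
The theorem does not say how sparse.
The closest earlier answer concerns the split-words process,
in which a random word of length $\ell_k$ over a finite alphabet
is a randomly chosen block of a word of length $\ell_{k+1}$.
Its filtration is standard if and only if
\begin{equation}\label{eq:series}
  \sum_k\frac{\log(\ell_{k+1}/\ell_k)}{\ell_k}=\infty
\end{equation}
(\citealp{Ceillier:2012}, following work by Vershik, Smorodinsky, Heicklen, and Laurent;
see also \citealp{Ceillier/Leuridan:2014}).
The $k$th term is proportional to the fraction of the word that one random choice can describe,
and these fractions accumulate over the levels.

Choosing $n$ vertices out of $N$ provides about $n\log N$ bits,
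and the graph on them has of the order of $n^2$ bits.
So \eqref{eq:series} suggests the criterion $\sum_k(\log n_{k+1})/n_k=\infty$ for graphs.
We will see that this is false.
If no single batch can describe almost all of the preceding graph,
then infinitely many batches cannot do so either.
Proving this is the main task of the paper.

\begin{remark}
  Several ingredients of the proofs are borrowed.
  Comparing two copies of a process is the usual way of disproving standardness
  \citep{Emery/Schachermayer:2001}.
  Lemma~\ref{lem:sampling} is a version of the sampling theorem of \citet{Alon/etal:2003},
  which we prove by conditioning, as in \citet{Raghavendra/Tan:2012}.
  Lemma~\ref{lem:covering} is a soft covering lemma in the sense of \citet{Wyner:1975};
  the scale $2^{n/2}$ appears in \citet{Bollobas/Thomason:1981}.
  Lemma~\ref{lem:global} is in the spirit of the consistency tests of \citet{Goldreich/Safra:2000},
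  and it recognizes vertices by their neighbours in a fixed set, as in \citet{Babai/etal:1980}.
\end{remark}

\section{Conformal testing of networks}
\label{sec:model}

Logarithms are binary, $h(w):=-w\log w-(1-w)\log(1-w)$, and $[n]:=\{1,\dots,n\}$.
We write $|B|$ for the size of a finite set or the Lebesgue measure of a subset of $[0,1]$.

\subsection{The null hypothesis}

The data is a simple graph $G$ on $\{1,2,\dots\}$ with edge indicators $X_e$,
and $G_n$ is its restriction to $[n]$.
The null hypothesis is that the distribution of $G$ is invariant
under finite permutations of the vertices.

A \emph{graphon} is a symmetric measurable function $W:[0,1]^2\to[0,1]$.
Under $P_W$, unobserved variables $U_1,U_2,\dots$ are independent and uniform on $[0,1]$,
and given them each pair $\{i,j\}$ is an edge with probability $W(U_i,U_j)$, independently.
By the Aldous--Hoover theorem, the null hypothesis consists of the mixtures of the $P_W$
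\citep{Diaconis/Janson:2008}.

\subsection{The online compression model}

A \emph{schedule} is a sequence of integers $0=n_0<n_1<\cdots$,
and its \emph{rate} is
\[
  \lambda:=\limsup_{k\to\infty}\frac{\log n_{k+1}}{n_k}.
\]
The $k$th batch consists of the vertices $n_{k-1}+1,\dots,n_k$.
Ordinary conformal testing has $n_k=k$ and $\lambda=0$.

To refer to vertices without using their arrival times,
the tester gives them \emph{tags},
which are uniform on $[0,1]$ and independent of each other and of $G$.
The \emph{summary} $\Gamma_k$ is the graph $G_{n_k}$ renumbered in the increasing order of the tags.
Let $R_k$ list the new numbers of the vertices $n_{k-1}+1,\dots,n_k$.
It belongs to the set $\RRR_k$ of all sequences of $n_k-n_{k-1}$ distinct elements of $[n_k]$.
We have $\Gamma_{k-1}=\Gamma_k-R_k$,
where $\Gamma-r$ is obtained by deleting the vertices in $r$
and renumbering the others in increasing order.

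This is an online compression model \citep[Part~IV]{Vovk/etal:2022}.
Its $k$th observation consists of $R_k$ and the edges of $\Gamma_k$ at the vertices in $R_k$,
and its backward kernel chooses $R_k$ uniformly.
A \emph{conformity measure} is any real-valued function $A(\Gamma,r)$;
it may, in particular, ignore the tags.
Its \emph{p-values} are
\[
  p_k:=
  \frac{|\{r:A(\Gamma_k,r)<A(\Gamma_k,R_k)\}|+\tau_k|\{r:A(\Gamma_k,r)=A(\Gamma_k,R_k)\}|}{|\RRR_k|},
\]
where $r$ ranges over $\RRR_k$ and the $\tau_k$ are further independent uniform random numbers.
We say that $A$ is \emph{lossless} under $P_W$
if $G$ is almost surely a measurable function of $(p_1,p_2,\dots)$.
This function may depend on $W$.

\subsection{Innovations}

Our negative result uses only two properties of p-values.
Let $\EEE_n$ be the $\sigma$-algebra of the events determined by $G$
that are invariant under permutations of $[n]$.
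Random elements $V_1,V_2,\dots$ are \emph{innovations} for the schedule if, for every $k$,
\begin{itemize}
\item[(I1)]
  permuting the vertices $1,\dots,n_k$ of $G$ does not change
  the joint distribution of $G$ and $V_{>k}:=(V_{k+1},V_{k+2},\dots)$;
\item[(I2)]
  $V_{\le k}:=(V_1,\dots,V_k)$ is independent of $\EEE_{n_k}\vee\sigma(V_{>k})$.
\end{itemize}

Conformal p-values are innovations under the null hypothesis.
Indeed, permuting the first $n_k$ vertices together with their tags
preserves the distribution and leaves $\Gamma_k$, $p_{>k}$, and the events in $\EEE_{n_k}$ unchanged.
This gives (I1).
It also shows that, given these invariants, the order of the first $n_k$ tags is uniform,
i.e., $R_1,\dots,R_k$ are independent and uniform.
Revealing them from last to first,
we see that $p_k,\dots,p_1$ are conditionally independent and uniform,
which gives (I2).

A \emph{conformal test martingale} is a nonnegative martingale $M_k=M_k(p_1,\dots,p_k)$, $M_0=1$,
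for independent uniform $p_1,p_2,\dots$.
It is valid under the whole null hypothesis,
even when the conformity measure was designed for one $W$.

\section{The critical rate}
\label{sec:main}

The \emph{critical rate} of a graphon $W$ is
\begin{equation}\label{eq:c}
  c(W):=\sup_{T\subseteq[0,1]:\,|T|>0}\;\frac{1}{2|T|}\int_T\int_T h(W(u,v))\d u\d v.
\end{equation}

\begin{theorem}\label{thm:main}
  Let $W$ be any graphon, and consider a schedule of rate $\lambda$.
  \begin{itemize}
  \item[(a)]
    If $\lambda>c(W)$, some conformity measure is lossless under $P_W$.
  \item[(b)]
    If $\lambda<c(W)$, no conformity measure is lossless under $P_W$.
    Moreover, there are $\epsilon>0$ and $\eta_n\to0$,
    depending only on $W$ and the schedule, with the following property.
    If a graph $\hat G$ on $[n]$ is a measurable function of innovations $V_1,V_2,\dots$,
    the probability that $\hat G$ can be made isomorphic to $G_n$
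    by changing at most $\epsilon n^2$ pairs is at most $\eta_n$.
  \end{itemize}
\end{theorem}

To interpret \eqref{eq:c}, consider those of the first $n$ vertices for which $U_i\in T$.
There are about $|T|n$ of them,
and the edges between them carry about $\frac{n^2}{2}\int_T\int_T h(W)$ bits of noise.
Choosing a vertex among $N$ candidates provides $\log N$ bits.
So every part of the graph can pay for its own edges when $\log N>c(W)n$.

For a constant graphon $W=q$ we have $c(W)=h(q)/2$.
In general $c(W)$ is not determined by the total entropy $\iint h(W)$.
For example, if $W=1/2$ on $[0,x]^2$ and $W=0$ elsewhere,
then $c(W)=x/2$, while the constant graphon with the same entropy has critical rate $x^2/2$.
We have $c(W)>0$ unless $W\in\{0,1\}$ almost everywhere.
Outside that case, part~(b) applies to ordinary conformal testing
and to schedules such as $2^k$ and $2^{2^k}$.

The conformity measure in part~(a) is tailored to $W$.
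For a faster schedule this is unnecessary.

\begin{proposition}\label{prop:pivot}
  For the schedule $n_{k+1}=2^{n_k^2}$,
  a single conformity measure is lossless under every $P_W$.
\end{proposition}

Its p-values, padded with constants between the ends of the batches,
form a randomized online pivotal model for vertices arriving one at a time.
So for the same data stream a pivotal method forgets nothing but the parameter,
while every conformity measure forgets a positive fraction of the graph whenever $c(W)>0$.

\subsection{Consequences for testing}

\begin{corollary}\label{cor:testing}
  If $\lambda>c(W)$, there is a conformity measure such that, for every $Q\ll P_W$,
  one of its conformal test martingales converges to $L:=\mathrm{d}Q/\mathrm{d}P_W$ almost surely.
  If $\lambda<c(W)$, there are $\Delta>0$ and an alternative $Q$,
  with $L$ depending on finitely many edges,
  such that
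  \[
    \E_Q\log M_k\le\E_Q\log L-\Delta
  \]
  for all conformity measures, all conformal test martingales $M$, and all $k$.
\end{corollary}

The second kind of alternative causes no difficulty in the batch mode:
the batch benchmark of \citet{Vovk:2023} is $L/\E(L\mid\Gamma_k)$,
which tends to $L$ by the law of large numbers.
(Expectations without a subscript refer to $P_W$.)

\begin{proof}[Proof of Corollary~\ref{cor:testing}]
  In the first case take a lossless conformity measure,
  set $M_k:=\E(L\mid p_1,\dots,p_k)$, and apply L\'evy's theorem.

  In the second case fix $n$ with $\eta_n\le1/2$,
  and let $L$ be a positive injective function of $G_n$ with mean 1.
  Set $\bar L:=\E(L\mid p_1,p_2,\dots)$.
  The possible value of $L$ nearest to $\bar L$ provides a guess of $G_n$,
  which is wrong with probability at least $1/2$.
  Hence $\E(L-\bar L)^2$ is bounded away from 0, uniformly over conformity measures.
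  As $x\log x$ is strongly convex on bounded intervals,
  $\E(\bar L\log\bar L)\le\E(L\log L)-\Delta$ for a fixed $\Delta>0$.
  Finally, $\E_Q\log M_k=\E(\bar L\log M_k)\le\E(\bar L\log\bar L)$ by Gibbs's inequality.
\end{proof}

\subsection{Consequences for filtrations}

The decreasing filtration $(\EEE_{n_k})_{k\ge0}$ is \emph{standard}
if $G$ can be realized together with independent $V_1,V_2,\dots$ so that, for all $k\ge0$,
$\EEE_{n_k}\subseteq\sigma(V_{>k})$ up to null sets
and $G$ is conditionally independent of $V_{>k}$ given $\EEE_{n_k}$.
This is the usual definition by immersion
\citep[Definition~1.1]{Janvresse/etal:2015}.

\begin{corollary}\label{cor:standard}
  Under $P_W$, the filtration $(\EEE_{n_k})$ is standard if $\lambda>c(W)$
  and non-standard if $\lambda<c(W)$.
\end{corollary}

\begin{proof}
  Given $\EEE_n$, the graph $G$ is uniform on its orbit under permutations of $[n]$.
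  So the conditional independence in the definition is equivalent to (I1).
  The $V_k$ in the definition also satisfy (I2) and determine $G$,
  which is impossible if $\lambda<c(W)$.
  If $\lambda>c(W)$, let $V_k$ be the p-values of a lossless conformity measure.
  For $B\in\EEE_{n_k}$, (I2) then gives
  $1_B=\Prob(B\mid V_1,V_2,\dots)=\Prob(B\mid V_{>k})$.
\end{proof}

\section{Sampling and the noisy core}
\label{sec:tools}

Our first tool says that a quadratic optimization problem
does not become much easier on a random sample.

\begin{lemma}\label{lem:sampling}
  Let $u_1,\dots,u_s$, $s\ge2$, be independent with distribution $\mu$ on a standard Borel space,
  and let $f(u)$ and $g(u,v)$ be measurable functions with values in $[-1,1]$.
  Then
  \begin{multline*}
    \E\max_{J\subseteq[s]}
    \Biggl(\frac1s\sum_{i\in J}f(u_i)+\frac{1}{s(s-1)}\sum_{i,j\in J,\,i\ne j}g(u_i,u_j)\Biggr)\\
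    \le
    \sup_t\left(\int ft\d\mu+\iint g(u,v)t(u)t(v)\d\mu(u)\d\mu(v)\right)+O(s^{-1/4}),
  \end{multline*}
  where $t$ ranges over measurable functions with values in $[0,1]$
  and the constant in $O$ is absolute.
\end{lemma}

\begin{proof}
  Choose $J$ uniformly among the maximizers, and let $y_i$ indicate that $i\in J$.
  The pairs $Y_i:=(u_i,y_i)$ are exchangeable.
  Set $C_j:=(Y_1,\dots,Y_j)$ and $r:=\lfloor\sqrt s\rfloor$,
  and write $I$ for mutual information.
  Since the $u_i$ are independent and the $y_i$ are bits,
  \[
    I(u_s;C_j)\le\frac{I(u_{j+1},\dots,u_s;C_j)}{s-j}\le\frac{j}{s-j}=O(s^{-1/2}),
    \quad j\le r.
  \]
  By the chain rule, $\sum_{j=0}^{r-1}I(y_s;Y_{j+1}\mid u_s,C_j)\le1$.
  So for some $j<r$,
  \[
    I(Y_s;Y_{j+1}\mid C_j)\le I(u_s;C_{j+1})+1/r=O(s^{-1/2}).
  \]
  Given $C_j$, the pairs $Y_s$ and $Y_{j+1}$ have the same distribution.
  Set $t(u):=\Prob(y_s=1\mid u_s=u,C_j)$.
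  By Pinsker's inequality, the conditional distribution of $(Y_s,Y_{j+1})$
  is on average within $O(s^{-1/4})$ in total variation
  of that of two independent copies of $(u,y)$,
  where $u\sim\mu$ and $\Prob(y=1\mid u)=t(u)$.
  It remains to note that the expected maximum equals
  $\E(f(u_s)y_s+g(u_s,u_{j+1})y_sy_{j+1})$.
\end{proof}

For $b\in[0,1]$ and measurable $t:[0,1]\to[0,1]$, set
\[
  \Phi_b(t):=\frac12\iint h(W(u,v))t(u)t(v)\d u\d v-b\int t(u)\d u.
\]
We identify sets with their indicators.
Our second tool isolates the part of the graph that is too noisy for the budget $b$,
and shows that this part is observable.

\begin{lemma}\label{lem:core}
  The supremum of $\Phi_b$ is attained at a set $T$ (the \emph{core})
  such that every maximizer vanishes almost everywhere outside $T$.
  The maximum is positive if $b<c(W)$ and zero otherwise.
  For almost all $u\in T$,
  \begin{equation}\label{eq:degree}
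    \int_T h(W(u,v))\d v\ge b.
  \end{equation}
  Each $1_T(U_i)$ is almost surely a measurable function of $G$.
\end{lemma}

\begin{proof}
  For sets, $\Phi_b(B\cup B')+\Phi_b(B\cap B')\ge\Phi_b(B)+\Phi_b(B')$.
  So the amount by which a set falls short of the supremum over sets is subadditive under unions.
  If $B_j$ falls short by at most $2^{-j}$, then $\limsup_j B_j$ is optimal by continuity.
  Countable unions of optimal sets are optimal,
  and so there is a largest optimal set $T$, up to null sets.
  Since $t(u)t(v)\le\min(t(u),t(v))$,
  \[
    \Phi_b(t)\le\int_0^1\Phi_b(\{t>x\})\d x\le\Phi_b(T),
  \]
  and equality forces $t=0$ almost everywhere outside $T$.
  The sign of the maximum is given by \eqref{eq:c}.
  If \eqref{eq:degree} failed on a set of positive measure,
  removing that set from $T$ would increase $\Phi_b$.

  For the last statement, let $U'$ be a conditionally independent copy of $U=(U_i)$ given $G$.
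  The pairs $(U_i,U'_i)$ are exchangeable.
  By de Finetti's theorem they are IID given a random measure $\nu$ on $[0,1]^2$,
  and both marginals of $\nu$ are uniform.
  Hoeffding's inequality and the union bound give, almost surely,
  \[
    \max_{J,J'\subseteq[n]}
    \Biggl|\sum_{i\in J,\,j\in J',\,i\ne j}\bigl(X_{\{i,j\}}-W(U_i,U_j)\bigr)\Biggr|=o(n^2),
  \]
  and the same holds for $U'$.
  Subtract the two sums,
  letting $J$ and $J'$ consist of the $i$ for which $(U_i,U'_i)$ is in two given rational rectangles.
  The law of large numbers for U-statistics then shows that $W(u,v)=W(u',v')$
  for $\nu\otimes\nu$-almost all $((u,u'),(v,v'))$.
  Hence $t(u):=\nu(u'\in T\mid u)$ satisfies $\Phi_b(t)=\Phi_b(T)$.
  It vanishes outside $T$ and has integral $|T|$, and so $t=1_T$.
  Thus $1_T(U_i)$ coincides with its conditionally independent copy given $G$,
  which means that it is a function of $G$.
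\end{proof}

For a pair $e=\{i,j\}$, set $w_e:=W(U_i,U_j)$ and $h_e:=h(w_e)$.
Let $\iota_e$ be $-\log w_e$ if $X_e=1$ and $-\log(1-w_e)$ otherwise.
Given $U$, the $\iota_e$ are independent and nonnegative,
with means $h_e$ and uniformly bounded second moments.
For $J\subseteq[n]$, set $Z_b(J):=\sum_{e\subseteq J}h_e-bn|J|$.
Lemma~\ref{lem:sampling} gives
\begin{equation}\label{eq:Z}
  \E\max_{J\subseteq[n]}Z_b(J)\le n^2\max_t\Phi_b(t)+O(n^{7/4}).
\end{equation}

\section{Remembering above the critical rate}
\label{sec:above}

For a graph $\Gamma$ on $[N]$, let $\mu_\Gamma$ be the distribution of its subgraph
induced on a uniformly random set of $n$ vertices, renumbered in increasing order.
Let $P_n$ be the distribution of $G_n$.
We measure the distance between two graphs on $[n]$ by the fraction of pairs on which they differ.
For two distributions on such graphs, $\rho$ is the least expected distance over all couplings.

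\begin{lemma}\label{lem:covering}
  If $a>c(W)$, then $\E\rho(\mu_{G_N},P_n)\to0$ as $n\to\infty$, uniformly in $N\ge2^{an}$.
\end{lemma}

\begin{proof}
  Generating both graphs from the same uniform variables shows that
  replacing $W$ by $W'$ changes the expectation by at most $2\|W-W'\|_1$.
  Also, with $x:=\|h(W)-h(W')\|_1$, we have $|c(W)-c(W')|\le\sqrt x/2$:
  consider $|T|\le\sqrt x$ and $|T|>\sqrt x$ separately in \eqref{eq:c}.
  So we may assume that $[0,1]$ is split into $m$ equal intervals
  and that $W$ is constant, with a value in $(0,1)$, on each product of two of them.
  The $\iota_e$ are then bounded by a constant $C$.
  Fix $b\in(c(W),a)$.

  For an $n$-set $S\subseteq[N]$, let $Y_S$ be the induced subgraph, renumbered in increasing order,
  with each vertex $i$ coloured by the interval containing $U_i$.
  Let $q_J(y)$ be the probability that $Y_{[n]}$ agrees with the coloured graph $y$ on $J\subseteq[n]$,
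  and set $q:=q_{[n]}$.
  Call $y$ \emph{typical} if $q_J(y)\ge2^{-bn|J|}$ for all $J$.
  We have
  \[
    -\log q_J(Y_{[n]})=|J|\log m+\sum_{e\subseteq J}\iota_e.
  \]
  If $|J|\le bn/C$ and $n$ is large, this is at most $bn|J|$.
  By \eqref{eq:Z} for $Z_{c(W)}$ and Hoeffding's inequality,
  with probability tending to 1 it is at most $c(W)n|J|+o(n^2)$ for all $J$,
  which covers the larger $J$.
  So $Y_{[n]}$ is typical with probability tending to~1.

  Let $y$ be typical, let $|S\cap S'|=j$,
  and let $J$ be the set of the positions of $S\cap S'$ in $S'$.
  Then
  \[
    \Prob(Y_S=Y_{S'}=y)\le q(y)^2/q_J(y)\le q(y)^22^{bnj}.
  \]
  Two independent uniform $n$-sets have $j$ common elements with probability at most $(n^2/N)^j$.
  So the fraction of $S$ with $Y_S=y$ has mean $q(y)$ and variance at most
  \[
    q(y)^2\sum_{j\ge1}\bigl(n^22^{bn}/N\bigr)^j=o(1)\,q(y)^2,
  \]
  uniformly over typical $y$.
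  Summing over $y$, the expected total variation distance between these fractions and $q$ tends to 0.
  Now drop the colours.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
  Fix $a\in(c(W),\lambda)$.
  There are infinitely many $k$ with $n_k\ge2^{an_{k-1}}$,
  and $\Gamma_k$ is distributed as $G_{n_k}$.
  Set $k_0:=1$.
  By Lemma~\ref{lem:covering}, we can choose \emph{special} steps $k_1<k_2<\cdots$, with $k_1>2$,
  so that for $k=k_j$ and $n=n_{k-1}$,
  \[
    \E\rho(\mu_{\Gamma_k},P_n)\le\epsilon_j:=2^{-j-1}n_{k_{j-1}}^{-2}.
  \]
  For such $k$ fix a graph $\Gamma_k^*$ on $[n_k]$ with $\rho(\mu_{\Gamma_k^*},P_n)\le\epsilon_j$.
  The measure $\mu_\Gamma$ is the distribution of $\Gamma-r$ for a uniform $r\in\RRR_k$.
  By Birkhoff's theorem on doubly stochastic matrices,
  for each $\Gamma$ there is a permutation $\omega_\Gamma$ of $\RRR_k$
  such that the average distance between $\Gamma-r$ and $\Gamma_k^*-\omega_\Gamma(r)$
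  is $\rho(\mu_\Gamma,\mu_{\Gamma_k^*})$.
  At the other steps let $\omega_\Gamma$ be the identity.
  Enumerate each $\RRR_k$, and let $A(\Gamma,r)$ be the index of $\omega_\Gamma(r)$.
  Then $p_k$ almost surely determines $\omega_{\Gamma_k}(R_k)$.

  Let $k=k_j$ and $l=k_{j-1}$.
  From $p_k$ we can compute the graph $\Gamma_k^*-\omega_{\Gamma_k}(R_k)$,
  whose expected distance from $\Gamma_{k-1}$ is at most $2\epsilon_j$.
  The p-values $p_{k-1},\dots,p_{l+1}$ reveal $R_{k-1},\dots,R_{l+1}$,
  and we delete these from our graph in turn.
  They are independent of $(\Gamma_k,R_k)$ and leave a uniformly random set of $n_l$ vertices.
  So the result equals $\Gamma_l$ except with probability $2\epsilon_jn_l^2=2^{-j}$.

  Now $\Gamma_l$ and $p_l$ determine $R_l$ and $\Gamma_{l-1}$, and so on downwards.
  This gives the order of the first $n_l$ tags and hence $G_{n_l}$.
  By the Borel--Cantelli lemma, almost surely all but finitely many of these guesses are correct.
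\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pivot}]
  Let $n=n_{k-1}$ and $N=n_k$.
  Fix an order on the graphs on $[n]$,
  and let $A(\Gamma,\cdot)$ be an injective function that sorts $\RRR_k$ by $\Gamma-r$.
  Then $\Gamma_{k-1}$ is the $p_k$-quantile of $\mu_{\Gamma_k}$.
  We guess it by the $p_k$-quantile of $P_n$.
  Each value of the distribution function of $\mu_{\Gamma_k}$ is unbiased for that of $P_n$.
  Its variance is at most $n^2/N$,
  since disjoint sets of vertices induce independent graphs.
  As $p_k$ is uniform given $\Gamma_k$,
  the guess is wrong with probability at most $2^{\binom n2}n/\sqrt N=n2^{-n/2}$.
  We finish as in the previous proof.
\end{proof}

\section{Forgetting below the critical rate}
\label{sec:below}

We will take two graphs that share their innovations up to a remote horizon.
At the horizon they are independent up to isomorphism, and hence far apart.
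Going back in time, we repeatedly pass to random induced subgraphs,
which may be coupled in any way.
We need a distance that such a step cannot reduce once it is small.
Even the loss of a constant factor would be fatal, as the number of steps is unbounded.

Fix $a$ and $b$ with $\lambda<a<b<c(W)$, and let $T$ be the core for $b$, so that $|T|>0$.
Call a vertex $i$ \emph{marked} if $U_i\in T$.
In this section graphs carry marks, and $S^\circ$ is the set of the marked vertices in $S$.
Constants may depend on $W$, $a$, and $b$.
If $\phi$ is an injection from some vertices of one graph to the vertices of another (or the same) graph,
an \emph{error} of $\phi$ is a pair in its domain such that
exactly one of this pair and its image is an edge.
The number of errors is $\err(\phi)$.

We will use the following observation twice.
If $Y$ is a bit independent of $X_e$ given $U$, then
$\Prob(X_e\ne Y\mid U)\ge\min(w_e,1-w_e)\ge h_e^2/4$.
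By the Cauchy--Schwarz inequality, for any set $\Pi$ of pairs in $[n]$ and $x\ge0$,
\begin{equation}\label{eq:CS}
  \sum_{e\in\Pi}h_e\ge xn^2
  \quad\Longrightarrow\quad
  \sum_{e\in\Pi}\min(w_e,1-w_e)\ge x^2n^2/4.
\end{equation}

\subsection{Random samples are rigid}

Let $\beta,\gamma>0$, and let $S$ be a set of $n$ vertices in a graph $H$ with $N$ vertices.
A marked vertex $v$ of $H$ is \emph{$S$-ambiguous}
if, for some vertex $w\ne v$, at most $\gamma n$ vertices of $S^\circ$
are adjacent to exactly one of $v$ and $w$.
We call $S$ \emph{rigid} if
\begin{itemize}
\item[(R0)]
  $|S^\circ|$ differs from $|T|n$ by at most $\beta n/20$;
\item[(R1)]
  at most $n^{-1/2}N$ vertices of $H$ are $S$-ambiguous;
\item[(R2)]
  every injection $\psi$ from a subset of $S^\circ$ into $H$
  that is defined on all but at most $\beta n$ vertices of $S^\circ$
  and has $\err(\psi)\le\beta n^2$
  moves at most $\gamma n/10$ vertices.
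\end{itemize}
Property (R2) says that the marked part of the sample has no approximate copy elsewhere in $H$.
This is where the exact value of $c(W)$ is needed.

\begin{lemma}\label{lem:rigid}
  There are $\gamma\in(0,1/2)$ and $\beta\in(0,\gamma/10)$ such that
  $[n]$ is rigid in $G_N$ with probability $1-O(n^{-1/4})$,
  uniformly in $n\le N\le2^{an}$.
\end{lemma}

\begin{proof}
  Choose $\gamma\in(0,1/2)$ with $h(\gamma)<(b-a)/2$.
  Set $\alpha:=b\gamma/100$,
  and choose a positive $\beta\le\alpha^2/8$ with $3\beta+h(\beta)<(b-a)\alpha$.
  Chebyshev's inequality takes care of (R0).

  Suppose a set of pairs $\Pi$ is determined by $U$,
  and a list of at most $D$ binary patterns on $\Pi$
  is determined by $U$ and the edges outside $\Pi$.
  By the definition of $\iota_e$,
  \begin{equation}\label{eq:list}
    \Prob\Bigl((X_e)_{e\in\Pi}\text{ is in the list and }\sum_{e\in\Pi}\iota_e\ge x\Bigm|U\Bigr)
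    \le D2^{-x}.
  \end{equation}

  \emph{Property (R1).}
  Fix $v\in[N]$, and let $\Pi$ consist of the pairs joining $v$ to $[n]^\circ\setminus\{v\}$.
  Given $U_v\in T$, the sum $\sum_{e\in\Pi}\iota_e$ has at least $n-1$ IID terms,
  counting zeros for the unmarked vertices.
  They have bounded variance and, by \eqref{eq:degree}, mean at least $b$.
  So the sum is at least $(a+b)n/2$ except with probability $O(1/n)$.
  If $v$ is ambiguous, its pattern on $\Pi$ is in a list of at most $N2^{h(\gamma)n}$ patterns
  determined by $U$ and the edges not at $v$.
  By \eqref{eq:list}, $v$ is ambiguous with probability $O(1/n)$.
  By Markov's inequality, (R1) fails with probability $O(n^{-1/2})$.

  \emph{Property (R2).}
  For $J\subseteq[n]^\circ$, let $\Pi(J)$ be the set of the pairs in $[n]^\circ$ that meet $J$.
  Then
  \[
    \sum_{e\in\Pi(J)}h_e-bn|J|=Z_b([n]^\circ)-Z_b([n]^\circ\setminus J).
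  \]
  We have $\E Z_b([n]^\circ)=n^2\Phi_b(T)+O(n)$.
  By \eqref{eq:Z}, the nonnegative variable $\max_JZ_b(J)-Z_b([n]^\circ)$ has mean $O(n^{7/4})$.
  So, except with probability $O(n^{-1/4})$,
  \begin{equation}\label{eq:expansion}
    \sum_{e\in\Pi(J)}h_e\ge bn|J|-\beta n^2
    \quad\text{for all }J\subseteq[n]^\circ.
  \end{equation}
  Condition on a value of $U$ satisfying \eqref{eq:expansion}.
  A sum of independent nonnegative variables $Y_i$ falls $x$ below its mean
  with probability at most $\exp(-x^2/(2\sum_i\E Y_i^2))$.
  Hence, except with probability $2^{-\Omega(n^2)}$,
  \begin{equation}\label{eq:typical}
    \sum_{e\in\Pi(J)}\iota_e\ge bn|J|-2\beta n^2
    \quad\text{for all }J\subseteq[n]^\circ.
  \end{equation}

  Let $\psi$ be an injection with a domain as in (R2),
  and let $J$ be the set of the vertices that it sends outside $[n]$.
  No pair meeting $J$ has its image inside $[n]$,
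  and at most $\beta n^2$ pairs of $\Pi(J)$ are not in the domain.
  So if $\err(\psi)\le\beta n^2$,
  the pattern on $\Pi(J)$ is in a list of at most $2^{(\beta+h(\beta))n^2}$ patterns
  determined by $\psi$ and the edges not contained in $[n]$.
  There are at most $(n+2)^nN^j$ injections with $|J|=j$.
  By \eqref{eq:list}, the probability that \eqref{eq:typical} holds
  and some $\psi$ has $\err(\psi)\le\beta n^2$ and $|J|>\alpha n$ is at most
  \[
    \sum_{j>\alpha n}(n+2)^n\,2^{-(b-a)nj+(3\beta+h(\beta))n^2}=2^{-\Omega(n^2)}.
  \]

  It remains to exclude violations of (R2) with $|J|\le\alpha n$.
  Removing $J$ from the domain of such a violation,
  we get an injection $\psi'$ into $[n]$ with $\err(\psi')\le\beta n^2$
  that omits at most $2\alpha n$ vertices of $[n]^\circ$
  and moves a set $J'$ of at least $\gamma n/20$ vertices.
  Fix any $\psi'$ with the last two properties.
  All but at most $2\alpha n^2+n$ pairs in $\Pi(J')$ lie in its domain and differ from their images.
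  By \eqref{eq:expansion}, the sum of $h_e$ over these pairs
  is at least $(5\alpha-\beta-2\alpha)n^2-n\ge\alpha n^2$ for large $n$.
  By \eqref{eq:CS}, the mean of $\err(\psi')$ is at least $\alpha^2n^2/4\ge2\beta n^2$.
  Changing one $X_e$ changes $\err(\psi')$ by at most 2.
  So McDiarmid's inequality bounds the probability of $\err(\psi')\le\beta n^2$ by $2^{-\Omega(n^2)}$,
  and there are at most $(n+1)^n$ choices of $\psi'$.
\end{proof}

\subsection{A distance that survives sampling}

Fix these $\beta$ and $\gamma$, and set $\kappa:=\gamma/10$.
A \emph{matching} from $H$ to $H'$ is an injection $\phi$
from some of the marked vertices of $H$ to marked vertices of $H'$.
Let $\miss(\phi)$ be the number of the marked vertices of $H$ outside its domain.
If $H$ has $m$ vertices, set
\[
  \cost(\phi):=\kappa\frac{\miss(\phi)}{m}+\frac{\err(\phi)}{\binom m2},
  \qquad
  d(H,H'):=\min_\phi\cost(\phi)\le\kappa.
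\]
The two graphs may have different sizes, and $d$ need not be symmetric.
Leaving a vertex out is deliberately cheap:
it is better than matching the vertex to an unrelated one that happens to resemble it.
Fix a positive
\[
  \delta\le\min\bigl(\beta\kappa/4,\;b|T|\kappa/2,\;(b|T|)^2/16\bigr).
\]
We write $H_S$ for the subgraph of $H$ induced on $S$.

\begin{lemma}\label{lem:global}
  There is a constant $C$ with the following property.
  Let $H$ and $H'$ be fixed graphs with $N\ge n$ vertices each.
  Let $S$ and $S'$ be uniformly random $n$-sets of their vertices,
  with an arbitrary joint distribution.
  Then the probability that $S$ and $S'$ are both rigid and
  \[
    d(H_S,H'_{S'})<\min(d(H,H'),\delta)-Cn^{-1/12}
  \]
  is at most $Cn^{-1/12}$.
\end{lemma}

The proof shows that the best matchings of overlapping samples
are all pieces of one matching from $H$ to $H'$.

\begin{proof}[Proof of Lemma~\ref{lem:global}]
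  We may assume that $n$ is large.
  If a function of a uniform $n$-set changes by at most 1 when one element is replaced,
  its variance is at most $n$,
  because exposing the elements one by one gives a martingale with increments bounded by 1.

  Set $\ell(S):=d(H_S,H')$, and fix an optimal matching $\phi_S$ from $H_S$ to $H'$ for each $S$.
  Replacing an element of $S$ changes $\ell(S)$ by at most $\kappa/n$,
  since the new vertex can be left out.
  So the variance of $\ell(S)$ is at most $1/n$.
  Clearly, $d(H_S,H'_{S'})\ge\ell(S)$.

  Call a rigid $n$-set $S_0$ in $H$ an \emph{anchor}
  if $d(H_{S_0},H'_{S'_0})<\delta$ for some rigid $n$-set $S'_0$ in $H'$.
  If $S$ is an anchor with probability at most $n^{-1/6}$, there is nothing to prove.
  Assume the contrary.
  By Chebyshev's inequality, it suffices to show that
  \begin{equation}\label{eq:goal}
    \E\ell(S)\ge d(H,H')-O(n^{-1/12}).
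  \end{equation}

  \emph{Step 1: almost every sample is near an anchor.}
  Let $D$ be the minimum of $|S\setminus S_0|$ over the anchors.
  Since $n^{-1/6}(\E D)^2\le\Prob(D=0)(\E D)^2\le n$, we have $\E D\le n^{7/12}$.
  So $\Prob(D>n^{2/3})\le n^{-1/12}$.

  As \eqref{eq:goal} does not involve $S'$, we may generate $S$ as follows.
  Set $s:=\lfloor n^{1/3}\rfloor$.
  Choose a uniform $(n-s)$-set $B$ and, independently, a uniform $s$-set $F$ of vertices of $H$.
  Let $S$ be uniform among the $n$-sets containing $B\cup F$.
  By symmetry, $S$ is uniform, and given $S$ the set $F$ is a uniform $s$-subset of it.
  Therefore,
  \begin{equation}\label{eq:unbiased}
    \E\ell(S)=\E\cost(\phi_S|_F),
  \end{equation}
  where the restriction is regarded as a matching from $H_F$.
  With probability at least $1-n^{-1/12}$,
  there is an anchor $S_0$ with $|B\setminus S_0|\le n^{2/3}$.
  Condition on such a $B$.
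  Choose, as functions of $B$ alone, $S_0$, a corresponding rigid $S'_0$,
  and a matching $\phi_0$ from $H_{S_0}$ to $H'_{S'_0}$ of cost less than $\delta$.

  \emph{Step 2: every $\phi_S$ with $S\supseteq B$ nearly agrees with $\phi_0$.}
  We have $|S\setminus S_0|\le n^{2/3}+s$, and so $\ell(S)<2\delta$.
  Hence $\miss(\phi_0)\le\beta n/4$ and $\miss(\phi_S)\le\beta n/2$.
  Consider $\psi:=\phi_S\circ\phi_0^{-1}$.
  By (R0), the number of the marked vertices of $S'_0$ outside its domain is at most
  \[
    \beta n/10+\beta n/4+\beta n/2+o(n)\le\beta n.
  \]
  Also, $\err(\psi)\le\err(\phi_0)+\err(\phi_S)\le\beta n^2$.
  By (R2) for $S'_0$, the map $\psi$ moves at most $\gamma n/10$ vertices.
  So $\phi_S$ is defined and equal to $\phi_0$
  on all but at most $\beta n+\gamma n/10\le\gamma n/5$ vertices of the domain of $\phi_0$.

  \emph{Step 3: the anchor defines a global matching.}
  Call marked vertices $v$ of $H$ and $v'$ of $H'$ \emph{close}
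  if there are at most $\gamma n/4$ vertices $x$ in the domain of $\phi_0$
  for which exactly one of $\{v,x\}$ and $\{v',\phi_0(x)\}$ is an edge.
  A vertex $v$ in the domain of $\phi_S$ belongs to at most $\kappa(n-1)/2\le\gamma n/20$ errors of $\phi_S$,
  since otherwise leaving it out would reduce the cost.
  Together with Step~2, this shows that $v$ is close to $\phi_S(v)$.

  If two vertices of $H$ are close to the same $v'$,
  their neighbourhoods in $S_0^\circ$ differ in at most $\gamma n/2+\beta n\le\gamma n$ vertices,
  and so both are $S_0$-ambiguous.
  Likewise, two vertices of $H'$ close to the same $v$ are $S'_0$-ambiguous.
  Hence the close pairs with neither vertex ambiguous form a matching $\chi$ from $H$ to $H'$.
  It depends only on $B$.

  Call a vertex of $H$ \emph{exceptional} if it is ambiguous or close to an ambiguous vertex of $H'$.
  Each vertex of $H'$ is close to at most one unambiguous vertex.
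  So, by (R1), there are at most $2n^{-1/2}N$ exceptional vertices.
  As $F$ is independent of $B$, it avoids them with probability at least $1-2n^{-1/6}$.
  In that case $\phi_S|_F$ is a restriction of $\chi$.

  \emph{Step 4: restrictions of $\chi$ are no cheaper on $F$ than on $H$.}
  Apply Lemma~\ref{lem:sampling} to the uniform distribution on the vertices of $H$.
  Let $f$ be $\kappa$ on the domain of $\chi$, let $g$ be $-1$ on the errors of $\chi$,
  and let both be 0 elsewhere.
  Sampling $F$ with replacement changes its distribution by at most $s^2/N\le n^{-1/3}$ in total variation.
  The least cost of a restriction of $\chi$, as a matching from $H_F$,
  is $\kappa|F^\circ|/s$ minus the maximum in that lemma.
  The functional on the right-hand side of the lemma is affine in each $t(v)$,
  and so its supremum is attained at a set.
  Thus $\kappa\E|F^\circ|/s$ minus this supremum is,
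  to within $O(1/N)$, the cost of a matching from $H$ to $H'$.
  It follows that
  \[
    \E\bigl(\cost(\phi_S|_F)\mid B\bigr)\ge d(H,H')-O(s^{-1/4}).
  \]
  Averaging over $B$ and using \eqref{eq:unbiased} gives \eqref{eq:goal}.
\end{proof}

\subsection{From the horizon back to the data}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
  Let $n$ be large.
  Set $m_0:=n$, and let $m_{l+1}$ be the largest $n_k$ not exceeding $2^{am_l}$.
  Since $n_{k+1}\le2^{an_k}$ for all large $k$, we have $m_{l+1}>m_l$.
  It follows that $m_{l+2}>2^{am_l}\ge2m_l$, and so
  \begin{equation}\label{eq:sum}
    \sum_{l\ge0}m_l^{-1/12}=O(n^{-1/12}).
  \end{equation}
  Take a horizon $K$ such that $n_K=m_j$ for some $j\ge1$.
  Let $G'$ be a conditionally independent copy of $G$ given $V_{\le K}$,
  and set $d_l:=d(G_{m_l},G'_{m_l})$.

  By Lemma~\ref{lem:core} the marks are functions of the graph,
  and by exchangeability they are almost surely permuted along with its vertices.
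  So (I1) holds for the marked graph,
  and the isomorphism class $\sigma_k$ of the marked graph $G_{n_k}$
  is $\EEE_{n_k}$-measurable up to null sets.
  Define $\sigma'_k$ from $G'$ in the same way.
  By (I2), for $k\le K$ the conditional distribution of $\sigma'_k$ given $(G,V_{\le K})$
  depends only on $V_{k+1},\dots,V_K$.
  This has two consequences.
  \begin{itemize}
  \item
    The classes $\sigma_K$ and $\sigma'_K$ are independent.
  \item
    By (I1), given $(\sigma_k,\sigma'_k)$ the graph $G_{n_k}$ is uniform on its isomorphism class.
    By symmetry, so is $G'_{n_k}$.
  \end{itemize}

  The first consequence implies that $\Prob(d_j<\delta)\to0$ as $K\to\infty$.
  Indeed, let $G_N$ and $G'_N$ be independent.
  Since $\Phi_b(T)>0$,
  the sum of $h_e$ over the pairs in $[N]^\circ$ is at least $b|T|N^2$ with probability tending to 1.
  A matching of cost less than $\delta$ omits at most $b|T|N/2$ marked vertices.
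  For any fixed matching with this property,
  the sum of $h_e$ over its domain is at least $b|T|N^2/2$.
  By \eqref{eq:CS}, its expected number of errors given $U$ and $G'_N$
  is at least $(b|T|)^2N^2/16\ge\delta N^2$.
  Hoeffding's inequality and the union bound over at most $(N+1)^N$ matchings
  show that, with probability tending to 1, all of them have at least $\delta N^2/2$ errors.

  Now use the second consequence with $n_k=m_{l+1}$, where $l<j$.
  Given $(\sigma_k,\sigma'_k)$, fix representatives $H$ and $H'$ of these classes.
  Choose $S$ uniformly among the sets for which $H_S$ is isomorphic to $G_{m_l}$,
  and choose $S'$ similarly.
  Then each of $S$ and $S'$ is a uniform $m_l$-set, and Lemmas~\ref{lem:rigid} and~\ref{lem:global} give
  \[
    \Prob\bigl(d_l<\min(d_{l+1},\delta)-Cm_l^{-1/12}\bigr)=O(m_l^{-1/12}).
  \]
  Summing over $l$ and using \eqref{eq:sum}, we obtain
  \begin{equation}\label{eq:far}
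    \limsup_{K\to\infty}\Prob\bigl(d(G_n,G'_n)<\delta/2\bigr)=O(n^{-1/12}),
  \end{equation}
  where $K$ runs over the horizons described above
  and the bound does not depend on the innovations.

  It remains to get rid of the marks.
  By Lemma~\ref{lem:core}, there are $r$ and a rule that guesses the mark of vertex 1
  from the unmarked graph $G_r$ with probability of error less than $\delta/10$.
  Apply this rule to all ordered $r$-tuples of distinct vertices of $G_n$.
  Disjoint tuples are independent,
  and so, except with probability $O(1/n)$,
  the rule fails on a fraction at most $\delta/10$ of them.
  The same holds for $G'_n$.
  Suppose that it holds for both graphs
  and that a bijection from $G_n$ to $G'_n$ has at most $2\epsilon n^2$ errors.
  This bijection preserves the unmarked graphs induced on all but a fraction $4r^2\epsilon$ of the tuples.
  So it preserves all but a fraction $\delta/5+4r^2\epsilon$ of the marks.
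  Its restriction to the vertices marked on both sides has cost at most
  $\delta/5+4r^2\epsilon+8\epsilon$.
  Fix $\epsilon>0$ making this less than $\delta/2$.

  Finally, let $q$ be the probability that $\hat G$ is within $\epsilon n^2$ changes
  of a graph isomorphic to $G_n$.
  As $\hat G$ takes finitely many values,
  it agrees with a function of $V_{\le K}$ with probability tending to 1 as $K\to\infty$.
  By conditional independence and Jensen's inequality,
  this function is that close to both $G_n$ and $G'_n$ with probability at least $q^2-o(1)$.
  In that case there is a bijection with at most $2\epsilon n^2$ errors.
  By \eqref{eq:far}, $q^2=O(n^{-1/12})$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

These questions are left open:
\begin{itemize}
\item
  Theorem~\ref{thm:main} says nothing about $\lambda=c(W)$.
  This case includes ordinary conformal testing of graphons with values in $\{0,1\}$.
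\item
  Below the critical rate we have shown that a positive fraction of the graph is lost,
  but we have not found the exact amount.
  If $(\log n_{k+1})/n_k\to\lambda$,
  is the least possible conditional entropy of $G_{n_k}$ given all p-values
  asymptotic to $n_k^2\max_t\Phi_\lambda(t)$?
\item
  Can a single conformity measure be lossless under all $W$ with $c(W)<\lambda$?
  Proposition~\ref{prop:pivot} achieves this only for a schedule of infinite rate.
\item
  What are the critical rates for exchangeable hypergraphs
  and for matrices with exchangeable rows and columns?
\end{itemize}

In the Bernoulli model, what conformal testing forgets eventually comes back.
For networks with noisy edges it does not,
and no schedule that could be used in practice changes this.

\end{document}
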